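# Concurrent Shuffle Differential Privacy with One Message per User

Claude

*Autonomous unpublished manuscript*

## Abstract

In the concurrent shuffle model of Tenenbaum, Kaplan, Mansour and Stemmer, $k$ shufflers process overlapping batches of users, and a running count of $n$ bits can be released privately with error $\tilde O(n^{1/(2k+1)})$. In their algorithm every user reports to all $k$ shufflers. We ask what is possible when a user sends only one message, to a shuffler that it picks privately.

When the users of a batch share an encoder, as is standard, we show that the optimal error is $\tilde\Theta(n^{k/(4k-1)})$ for every $k$, even if the server chooses batches and encoders adaptively. So concurrency still helps, but no number of shufflers brings the error below $n^{1/4}$.

We then remove this barrier by giving each user a public random label. One message per user now achieves error $\tilde O(n^{1/(2k+1)})$, which is polylogarithmic with $\log n$ shufflers.

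## 1 Introduction

Differential privacy can be enforced by a trusted server (the *centralized model*) or by each user separately (the *local model*). The *shuffle model* (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019) only trusts a shuffler to detach messages from their senders. Every message must be anonymized, so the number of messages per user is a basic cost, and single-message protocols have received particular attention.

In private summation under continual observation, users arrive one at a time, and the server estimates the running sum after each arrival. A trusted server achieves polylogarithmic error with a tree of noisy sums (Dwork et al., 2010; Chan et al., 2011). Tenenbaum et al. (2023) implemented such a tree with $k$ concurrent shufflers, one per level. They obtained error $\tilde O(n^{1/(2k+1)})$ and proved a matching lower bound for their model.

The tree gains accuracy by counting every bit several times. Short batches report it early, and long batches later replace many noisy sums by one. A user with a single message cannot be counted twice, so concurrency may seem useless to such users. To our knowledge, the best single-message error so far is $\tilde O(n^{1/3})$. It comes from running shuffled randomized response on consecutive batches of one shuffler.

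### 1.1 Our contributions

We let each user send at most one message, to an active shuffler of its choice. We call this choice the user's *route*. The server does not observe it. The bounds below are for binary inputs, constant $\varepsilon\le1$ and inverse-polynomial $\delta\le1/(4n)$.

- **A single-message algorithm.** With $k$ shufflers and one-bit messages we obtain error $\tilde O(n^{k/(4k-1)})$ (Theorem 3.1). The exponents are $1/3,\ 2/7,\ 3/11,\dots$, and they converge to $1/4$.

- **A matching lower bound.** This error is optimal for every $k$ when the users of a batch share an encoder (Theorem 4.1). The bound allows arbitrary alphabets and estimators, and adaptively chosen batches and encoders. In particular, the error is $\Omega(n^{1/4})$ with any number of shufflers.

- **Polylogarithmic error with public labels.** If each user receives a public random label, one message suffices for error $\tilde O(n^{1/(2k+1)})$ (Theorem 3.2). This matches the algorithm in which users report to all $k$ shufflers. All the noise added to a user's bit is public, and privacy comes from the routes alone. Without labels, the same error is possible with at most two messages per user, and $1+o(1)$ on average (Corollary 3.3).

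- **Routes must be hidden.** If the server sees the routes, the single-message error is $\Omega(n^{1/4})$ even with labels (Proposition 4.2).

The proofs are in the Appendix.

### 1.2 Further related work

Polynomial lower bounds for single-message protocols are known for real summation (Balle et al., 2019) and for frequency estimation (Ghazi et al., 2021). The latter also has exponent $1/4$. Both bounds come from a large input domain, and a one-time count of bits needs only polylogarithmic error (Cheu et al., 2019). Our bound comes from the need to report continually. Large gains from $o(1)$ extra messages are known for one-time tasks (Ghazi et al., 2020; Luo et al., 2022). Public randomness and user-specific encoders appear in the shuffle model of Beimel et al. (2020). For recent lower bounds on centralized continual counting, see Bairaktari et al. (2026) and Harrison and Leeman (2026).

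Senders choose their own delays in alpha-mixing (Dingledine et al., 2006). Random check-ins (Balle et al., 2020) amplify privacy through privately chosen time slots, with a trusted server.

Our lower bound borrows three ideas. One is the privacy blanket of Balle et al. (2019). Another is to combine conditional independence with anti-concentration (Chan et al., 2012; Vadhan, 2017). The third is to mix repeated bits and single bits in the hard input (Tenenbaum et al., 2023).

## 2 Background and preliminaries

### 2.1 Private summation under continual observation

The input $b_1,\dots,b_n\in\{0,1\}$ is fixed in advance, and $S_\tau=\sum_{t\le\tau}b_t$. An *$(n,\alpha,\beta)$ summation algorithm* outputs $\hat S_\tau$ at each time $\tau$. On every input it satisfies $\max_\tau|\hat S_\tau-S_\tau|\le\alpha$ with probability at least $1-\beta$.

Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(F)\le e^\varepsilon Q(F)+\delta$ and $Q(F)\le e^\varepsilon P(F)+\delta$ for all events $F$. Throughout, $n\ge2$, $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1/2)$. Alphabets and coin spaces are countable. Our algorithms use the parameter
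$$L=\left\lceil Ck^2\varepsilon^{-2}\ln\frac{kn}{\beta\delta}\right\rceil,$$
where $C$ is a sufficiently large absolute constant.

### 2.2 The concurrent shuffle model

There are $k$ shufflers. Each time $t$ has four steps.

1. The server may open a *batch* on each idle shuffler. A batch $B$ is an interval of users starting at $t$, together with an encoder $E_B$ that maps a bit to a random multiset of messages. Both are fixed now, as a function of the server's coins and of earlier releases.
2. User $t$ sends $E_B(b_t)$ to each batch $B\ni t$.
3. Each batch ending at $t$ *releases* the multiset of its messages, and its shuffler becomes idle.
4. The server outputs $\hat S_t$.

A batch that would end after time $n$ releases nothing. The *view* consists of the server's coins and all releases. An algorithm is *$(\varepsilon,\delta)$-concurrent shuffle differentially private (CSDP)* if its views on any two inputs differing in one bit are $(\varepsilon,\delta)$-close.

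### 2.3 The tree of batches

Fix powers of two $D_1\le\dots\le D_k$. Shuffler $j$ processes consecutive batches of length $D_j$, which form *level $j$*. At time $\tau$, let $U_j$ be the set of users whose batches have been released at levels $1,\dots,j$ and at no higher level. We use three immediate facts.

- The disjoint sets $U_1,\dots,U_k$ miss fewer than $D_1$ of the first $\tau$ users.
- We have $|U_j|\le D_{j+1}$ for $j<k$, and $|U_k|\le n$.
- The set $U_j$ is a union of released batches at each level $i\le j$. So the server knows the multiset of messages that $U_j$ sent to these levels.

## 3 Single-message concurrent shuffle differential privacy

In a **single-message algorithm**, each encoder outputs at most one message. Write $p^b_{B,y}=\Pr[E_B(b)=\{y\}]$. In every run we require
$$\sum_{B\ni t}\sum_y p^b_{B,y}\le1\qquad\text{for all }t\text{ and }b.$$
User $t$ privately draws one pair $(B,y)$, with probability $p^{b_t}_{B,y}$, and sends $y$ to $B$. With the remaining probability it sends nothing. Thus a user's encoders have mutually exclusive outputs, whereas Tenenbaum et al. run them independently.

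One can picture a single anonymizing service with $k$ queues. Each user submits one sealed packet, which either names a queue or asks to be discarded.

In a **labeled** single-message algorithm, the server's coins are public, and the probabilities $p^b_{B,y}$ may also depend on the user $t$. Algorithms are unlabeled unless we say otherwise.

### 3.1 An algorithm with shared encoders

Most users report to the top level, which determines the long-term error. A small sample reports to each lower level, which keeps the estimate current.

The following informal calculation gives the exponent. Suppose that a fraction $\pi_j$ of the users report to level $j$, and that we aim for error $\alpha$.

- The server learns nothing between releases, so we need $D_1\lesssim\alpha$.
- The sample at level $j$ represents up to $D_{j+1}$ users, so we need $D_{j+1}/\pi_j\lesssim\alpha^2$.
- Sampling amplifies privacy, so a level-$j$ batch needs only about $\pi_j$ noise messages in expectation. However, a user who spends its message on noise loses its bit forever. So we need $\pi_jn/D_j\lesssim\alpha^2$.

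The last two conditions give $D_{j+1}/D_j\lesssim\alpha^4/n$. Since $\pi_k\approx1$, we also need $D_k\gtrsim n/\alpha^2$. Hence $\alpha(\alpha^4/n)^{k-1}\gtrsim n/\alpha^2$, that is, $\alpha^{4k-1}\gtrsim n^k$.

> **Algorithm 1 (Sampled routing)**
>
> **Tree.** Let $r=n^{1/(4k-1)}$. Let $D_j$ be the least power of two that is at least $L^2r^{k+j-1}$.
>
> **Rates.** Let $\nu=L/D_k$. Let $\pi_j=D_j/(LD_k)$ for $j<k$, and $\pi_k=1-2k\nu-\sum_{j<k}\pi_j$. Write $\Pi_j=\pi_1+\dots+\pi_j$.
>
> **User $t$.** Choose $(j,y)\in[k]\times\{0,1\}$ with probability $\nu+\pi_j\mathbf 1\{y=b_t\}$. Send $y$ to level $j$.
>
> **Server.** Let $T_j$ be the number of 1's that $U_j$ sent to levels $1,\dots,j$. Output $\hat S_\tau=\sum_j(T_j-j\nu|U_j|)/\Pi_j$.

These are valid probabilities. Indeed, $\nu\le1/L$ and $\nu\le\pi_j\le1/L$ for $j<k$, so $\pi_k\ge3/4$.

**Theorem 3.1.** *For every $k\ge1$, Algorithm 1 is a single-message $(\varepsilon,\delta)$-CSDP algorithm. It is an $(n,\alpha,\beta)$ summation algorithm with $\alpha=O(L^2n^{k/(4k-1)})$.*

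### 3.2 Public labels

Algorithm 1 pays for every noise message with a lost bit. We now create noise messages that still carry their senders' bits.

A user sends $b_t+c_t$, where the offset $c_t$ is public and usually zero. Because the offsets are random, every batch contains users holding each relevant value, whatever the input is. Some of these users toss a private coin to decide between this batch and its parent. Their coins hide the counts released by the batch. Once the parent is released, all their messages have arrived and this noise cancels exactly.

One difficulty remains. A user with offset $1$ provides cover for the value $1$ when its bit is $0$. When its bit is $1$, it creates the new value $2$, which needs cover too. We send such extreme values one level up, where a wider range of offsets covers them. The values allowed at level $j$ are
$$Y_j=\{-j+1,\dots,j\},\qquad Y_0=\emptyset .$$

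> **Algorithm 2 (Public offsets, private routes)**
>
> **Tree.** Let $r=n^{1/(2k+1)}$. Let $D_j$ be the least power of two that is at least $L^2r^{2j-1}$.
>
> **Labels.** Each user gets an independent public label $(j_t,c_t)$. Each pair $(j,c)$ of integers with $1\le j\le k$ and $|c|\le j$ has probability $L/D_j$. The remaining probability goes to $(0,0)$. Write $Q_j=\Pr[j_t\ge j]$.
>
> **User $t$.** Let $y=b_t+c_t$. If $y\in Y_{j_t}$, send $y$ to level $j_t$ or $j_t+1$ according to a private fair coin. Otherwise send $y$ to level $j_t+1$. A message for level $k+1$ is discarded.
>
> **Server.** Let $T_j$ be the sum of the messages that $U_j$ sent to levels $1,\dots,j$, minus $\sum_{t\in U_j:\,j_t<j}c_t$. Output
> $$\hat S_\tau=\sum_j\frac{T_j-|U_j|\,jL/(2D_j)}{1-Q_j}.$$

The labels are well defined, since $Q_j\le3k^2L/D_j\le1/2$ for $j\ge1$.

**Theorem 3.2.** *For every $k\ge1$, Algorithm 2 is a labeled single-message $(\varepsilon,\delta)$-CSDP algorithm, where the view includes all labels. It is an $(n,\alpha,\beta)$ summation algorithm with $\alpha=O(L^2n^{1/(2k+1)})$.*

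For $k=\lfloor\log_2n\rfloor$ the error is polylogarithmic, and a message together with its route takes $O(\log\log n)$ bits. Users can also draw their own labels and report them.

**Corollary 3.3.** *The guarantees of Theorem 3.2 can be achieved with shared encoders and no public randomness. Each user then sends at most two (correlated) messages, and at most $1+O(1/\log n)$ in expectation.*

## 4 Lower bounds

We show that the calculation of Section 3.1 constrains every unlabeled single-message algorithm. Define the *weight* of a batch, and the total weight of a run, by
$$w_B=\sum_y\max_b p^b_{B,y},\qquad W=\sum_Bw_B .$$
The weight $w_B$ bounds the probability that a given user reports to $B$.

We first bound $W$ from above. The encoder of a batch is fixed before its users arrive, and all but one of them might hold the same bit. Privacy therefore forces about $w_B$ of them, in expectation, to send a message that ignores their bit. These bits are lost, so accuracy at time $n$ gives $W\lesssim\alpha^2$.

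We then bound $W$ from below. At any time, only $O(\alpha^2)$ independent bits can be waiting for release. So a typical window of $\Theta(\alpha^2)$ steps must see batches of constant total weight end. This gives $W\gtrsim n/\alpha^2$, and hence $\alpha\gtrsim n^{1/4}$.

To obtain the dependence on $k$, we use runs of equal bits with $k+1$ different lengths, from $1$ to $\alpha$. A run of length $\ell$ must typically be sampled within about $\alpha^2/\ell$ steps. A user lies in at most $k$ batches, so two consecutive lengths must be served by the same batches. These need both the higher sampling rate and the earlier deadline, which raises $W$ by a factor of $\alpha^{1/k}$.

**Theorem 4.1.** *Let $\varepsilon\le1$, $\delta\le1/(4n)$ and $\alpha\ge1$. Suppose that a single-message $(\varepsilon,\delta)$-CSDP algorithm with $k$ shufflers is an $(n,\alpha,1/10)$ summation algorithm. Then, with absolute implied constants,*
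$$\alpha=\Omega(n^{1/4})\qquad\text{and}\qquad\alpha=\Omega\big((n/k^5)^{k/(4k-1)}\big).$$

For $k\le\log_2n$, the second bound matches Theorem 3.1 up to polylogarithmic factors. For larger $k$ we have $n^{k/(4k-1)}=\Theta(n^{1/4})$, and the first bound matches Algorithm 1 run on $\lfloor\log_2n\rfloor$ shufflers.

So Algorithm 2 needs its labels. It also needs its hidden routes.

**Proposition 4.2.** *Suppose that at each time $t$ the view also records which batch, if any, user $t$ chose. For the parameters of Theorem 4.1, every labeled single-message algorithm then has $\alpha=\Omega(n^{1/4})$, for any $k$.*

## 5 Concluding remarks

With one message per user and shared encoders, the optimal error of continual counting is $\tilde\Theta(n^{k/(4k-1)})$. Public labels, or an occasional second message, recover the accuracy of the full tree.

We have not optimized logarithmic factors or the dependence on $\varepsilon$. We also do not claim that Theorem 3.2 is optimal for fixed $k\ge2$, since the lower bound of Tenenbaum et al. is proved for independent encoders. Finally, our results leave open whether user-specific encoders can beat $n^{1/4}$ with neither public randomness nor interaction.

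## References

- K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
- B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
- B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, A. Thakurta. Privacy amplification via random check-ins. NeurIPS 2020.
- A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.
- A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.
- A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
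- R. Dingledine, A. Serjantov, P. Syverson. Blending different latency traffic with alpha-mixing. PET 2006.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT 2006.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- Ú. Erlingsson et al. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.
- B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. EUROCRYPT 2021.
- B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. ICML 2020.
- C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
- Q. Luo, Y. Wang, K. Yi. Frequency estimation in the shuffle model with almost a single message. CCS 2022.
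- B. A. Rogozin. An estimate for concentration functions. Theory Probab. Appl. 6, 1961.
- J. Tenenbaum, H. Kaplan, Y. Mansour, U. Stemmer. Concurrent shuffle differential privacy under continual observation. ICML 2023.
- S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, 2017.

## A Missing proofs from Section 3

In both privacy proofs we pad the input with zeros to a multiple of $D_k$, so that every batch is released. The actual view is a function of the padded one.

We begin with a fact about binomial noise. Its first part is the standard binomial mechanism (Dwork et al., 2006; Cheu et al., 2019). The second part covers batches that usually contain no noise at all.

**Lemma A.1.** *Let $X\sim\mathrm{Bin}(m,p)$ with $0<p\le1/2$. Let $\eta\in(0,1/2)$ and $\lambda=\ln(2/\eta)$.*

1. *If $\xi\in(0,1]$ and $mp\ge1200\lambda/\xi^2$, then $X$ and $X+1$ are $(\xi,\eta)$-close.*
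2. *If $p\le1/8$ and $m\ge16\lambda$, then $\Pr[X+1\in F]\le\big(4+\frac{8\lambda}{mp}\big)\Pr[X\in F]+\eta$ for every $F$.*

*Proof.* For $0\le i\le m$,
$$\frac{\Pr[X+1=i]}{\Pr[X=i]}=\frac{i}{mp}\cdot\frac{m(1-p)}{m-i+1}.\tag{1}$$

For part 1, Chernoff's bound gives $|X-mp|\le\xi mp/20$ except with probability $\eta$. In that case both $X$ and $X+1$ lie in $J=\{i:|i-mp|\le\xi mp/20+1\}$. For $i\in J$, both $i/(mp)$ and $(m-i+1)/(m(1-p))$ are within $\xi/10$ of $1$. So (1) lies in $[e^{-\xi},e^\xi]$ on $J$.

For part 2, Bernstein's inequality gives $X\le2mp+3\lambda$ except with probability $\eta$. In that case $X+1\le2mp+4\lambda\le m/2$. For $i\le2mp+4\lambda$, the ratio (1) is at most $2i/(mp)\le4+8\lambda/(mp)$. ∎

### A.1 Proof of Theorem 3.1

**Privacy.** Fix a user $u$ and the other users' bits. Let $\mu_{j,y}$ be the law of the view given that $u$ chooses $(j,y)$. When $b_u=b$, the view has law
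$$\mu^b=\nu\sum_{j,y}\mu_{j,y}+\sum_j\pi_j\mu_{j,b}.\tag{2}$$

Fix a level $j$, and let $B$ be the level-$j$ batch of $u$. Let $z$ be a most frequent bit in $B\setminus\{u\}$, and let $H$ be the set of users of $B\setminus\{u\}$ holding it. Then $|H|\ge D_j/3$. Fix a pair $(j,y)\ne(k,z)$.

Condition on the set $H'\subseteq H$ of users who choose $(j,y)$ or $(k,z)$. Condition also on the choices of all users outside $H'\cup\{u\}$. This information is independent of the choice of $u$. Each user of $H$ joins $H'$ with probability at least $3/4$. By Hoeffding's inequality, $m=|H'|\ge D_j/6$ except with probability $e^{-D_j/24}\le\delta/16$.

The number $X$ of users in $H'$ who choose $(j,y)$ is $\mathrm{Bin}(m,p)$, where $\nu\le p\le(2/L)/(3/4)\le1/8$. The users of $H'\cup\{u\}$ share their level-$j$ batch and their level-$k$ batch. So the view is a fixed function of how many of them choose $(j,y)$. This number is $X+1$ if $u$ chooses $(j,y)$, and $X$ if $u$ chooses $(k,z)$.

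We apply Lemma A.1 with $\eta=\delta/16$. For $j=k$ we have $mp\ge D_k\nu/6=L/6$, so part 1 shows that
$$\mu_{k,0}\text{ and }\mu_{k,1}\text{ are }(\varepsilon/4,\delta/8)\text{-close}.\tag{3}$$
For $j<k$ we have $mp\ge D_j\nu/6=L^2\pi_j/6$, so part 2 gives
$$\pi_j\mu_{j,y}(F)\le\Big(\frac4L+\frac{48\lambda}{L^2}\Big)\mu_{k,z}(F)+\frac{\pi_j\delta}8\le\frac{\varepsilon}{8k}\mu_{k,z}(F)+\frac{\pi_j\delta}8.\tag{4}$$
Combining (3) and (4), and using $\pi_k\ge3/4$,
$$\sum_j\pi_j\mu_{j,b}(F)\le\Big(\pi_k+\frac\varepsilon8\Big)\Big(e^{\varepsilon/4}\mu_{k,1-b}(F)+\frac\delta8\Big)+\frac\delta8\le e^\varepsilon\pi_k\mu_{k,1-b}(F)+\delta.$$
By (2), $\mu^b(F)\le e^\varepsilon\mu^{1-b}(F)+\delta$.

**Accuracy.** Fix $\tau$. A user $t\in U_j$ contributes to $T_j$ an independent Bernoulli variable with mean $j\nu+\Pi_jb_t$. Hence $\hat S_\tau$ is unbiased for the sum over $\bigcup_jU_j$, which differs from $S_\tau$ by at most $D_1\le2L^2r^k$.

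For $j<k$ we have $j\nu\le\Pi_j$, so the user adds at most $2/\pi_j$ to the variance of $\hat S_\tau$. For $j=k$ the Bernoulli mean is $k\nu$ or $1-k\nu$, so the user adds at most $2k\nu$. Since $D_{j+1}/D_j\le2r$ and $n=r^{4k-1}$,
$$\operatorname{Var}\hat S_\tau\le\sum_{j<k}\frac{2LD_kD_{j+1}}{D_j}+\frac{2kLn}{D_k}=O(kL^3r^{2k}).$$
Each user's term has range at most $1/\pi_1=O(Lr^k)$. Now apply Bernstein's inequality with failure probability $\beta/n$, and take a union bound over $\tau$. Since $k^2\ln(2n/\beta)\le L$, the error is $O(L^2r^k)$. ∎

### A.2 Proof of Theorem 3.2

A user with $j_t=j$ holds a value in $\{-j,\dots,j+1\}=Y_{j+1}$. It uses level $j$ only if the value is in $Y_j$. Therefore every message at a level $i$ lies in $Y_i$.

**Privacy.** Fix a user $u$ and the other users' bits. Let $B_1,\dots,B_k$ be the batches of $u$. For $y\in Y_j$, call $t\in B_j\setminus\{u\}$ a *$(j,y)$-relay* if its label is $(j,y-b_t)$. Since $|y-b_t|\le j$, this happens with probability $L/D_j$ for either value of $b_t$.

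There are at most $2k^2$ pairs $(j,y)$. By Chernoff's bound, each has at least $L/4$ relays, except with total probability $2k^2e^{-L/16}\le\delta/2$. This event does not depend on $b_u$. Fix labels for which it holds. Fix also the coins of all non-relays, including $u$.

Let $X_{j,y}$ be the number of $(j,y)$-relays that choose level $j$. These are independent binomials, each with parameter $1/2$ and at least $L/4$ trials. Set $X_{j,y}=0$ for $y\notin Y_j$. All batches other than $B_1,\dots,B_k$ have fixed releases. The number of copies of $y\in Y_j$ released by $B_j$ is
$$a_{j,y}+X_{j,y}-X_{j-1,y}+\mathbf 1\{u\text{ sends }y\text{ to level }j\},$$
where the constant $a_{j,y}$ does not depend on $b_u$.

Let $s_{j,y}=\mathbf 1\{u\text{ sends }y\text{ to a level at most }j\}$. This is zero for $y\notin Y_j$, by the opening observation and because the sets $Y_j$ increase. The indicator in the display equals $s_{j,y}-s_{j-1,y}$. So the view is a fixed function of the vector $X+s$.

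For each value of $b_u$, the vector $s$ has at most $k$ ones. The two vectors therefore differ, by one, in at most $2k$ coordinates. Apply Lemma A.1(1) to each such coordinate, with $\xi=\varepsilon/(2k)$ and $\eta=\delta/(4k)$. By basic composition the two conditional views are $(\varepsilon,\delta/2)$-close. Averaging over the fixed labels and coins, and adding the failure probability $\delta/2$, proves privacy.

**Accuracy.** Fix $\tau$, and write $T_j=\sum_{t\in U_j}Z_t$, where $Z_t$ is the contribution of user $t$. These contributions are independent. There are three cases.

- If $j_t<j$, then $Z_t=b_t$.
- If $j_t>j$, then $Z_t=0$.
- If $j_t=j$, then $Z_t$ is the user's value if it is sent to level $j$, and $0$ otherwise.

For each $y\in Y_j$, the event that $j_t=j$ and $t$ sends $y$ to level $j$ has probability $L/(2D_j)$. Since $\sum_{y\in Y_j}y=j$,
$$\mathbb EZ_t=(1-Q_j)b_t+jL/(2D_j).$$
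Thus $\hat S_\tau$ is unbiased for the sum over $\bigcup_jU_j$, which differs from $S_\tau$ by at most $D_1\le2L^2r$.

We always have $|Z_t-b_t|\le2k$, and $Z_t\ne b_t$ has probability at most $Q_j$. So $\operatorname{Var}Z_t\le12k^4L/D_j$. Since $|U_j|/D_j\le2r^2$ for every $j$, we get $\operatorname{Var}\hat S_\tau=O(k^5Lr^2)$. Each term has range $O(k)$. Bernstein's inequality and a union bound over $\tau$ give error $O(L^2r)$. ∎

### A.3 Proof of Corollary 3.3

Each user draws its own label and follows Algorithm 2. If the label is not $(0,0)$, the user also sends it to level 1, marked as a label. All users now follow the same rule. The new view is a function of the view of Algorithm 2, so it is private. The server still learns the multiset of labels in each $U_j$, so it can compute the same estimates. A label is sent with probability $Q_1\le3k^2/L=O(1/\log n)$. ∎

## B Missing proofs from Section 4

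We first prove five lemmas, and then deduce the two results. Fix an algorithm as in Theorem 4.1, and round $\alpha$ up to a power of two. We ignore batches that end after time $n$, and treat messages to them as unsent.

For a real random variable $Y$, let $\mathcal Q(Y,\lambda)=\sup_x\Pr[x\le Y\le x+\lambda]$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $Y_i$ and an absolute constant $C_0$,
$$\mathcal Q\Big(\sum_iY_i,\lambda\Big)\le C_0\Big(\sum_i\big(1-\mathcal Q(Y_i,\lambda)\big)\Big)^{-1/2}.$$

**Lemma B.1.** *There is an absolute integer constant $K\ge10$ with the following property. Let $a>0$, and let $S$ be a sum of independent variables. Suppose that at least $K(1+\alpha/a)^2$ of them have the form $a_iX_i$, where $a_i\ge a$ and $X_i$ is a bit with mean in $[0.1,0.9]$. Then $\Pr[|S-z|>\alpha]\ge0.99$ for every $z$.*

*Proof.* Each such term has $\mathcal Q(a_iX_i,a/2)\le0.9$. Cover $[z-\alpha,z+\alpha]$ by at most $1+4\alpha/a$ intervals of length $a/2$, and apply the inequality to each. ∎

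### B.1 The total weight is small

Define the *blanket mass* of a batch, and its total over all users, by
$$o_B=\sum_y\min_bp^b_{B,y},\qquad N=\sum_B|B|\,o_B .$$
Like $W$, the quantity $N$ is random when the server is adaptive.

**Lemma B.2.** *On every input, $\mathbb E[(W-eN)_+]\le2n\delta\le1$.*

*Proof.* Fix a time $t$ and a bit $a$. Let $h$ be the view before time $t$. Its law depends only on $b_1,\dots,b_{t-1}$, and it determines the batches opened at time $t$.

Let $P$ be the set of pairs $(B,y)$ such that $B$ opens at time $t$ and $b=a$ maximizes $p^b_{B,y}$, with ties assigned to $a=1$. Define the following functions of $h$:
$$W_{t,a}=\sum_{(B,y)\in P}p^a_{B,y},\qquad N_{t,a}=\sum_{(B,y)\in P}|B|\,p^{1-a}_{B,y}.$$
Consider the neighboring inputs
$$(b_1,\dots,b_{t-1},a,1-a,\dots,1-a)\quad\text{and}\quad(b_1,\dots,b_{t-1},1-a,1-a,\dots,1-a).$$

Let $F$ be the event that some batch $B$ releases a message $y$ with $(B,y)\in P$. On the first input, $\Pr[F\mid h]\ge W_{t,a}$, because user $t$ sends such a message with that probability. On the second input, each user of $B$ chooses $(B,y)$ with probability $p^{1-a}_{B,y}$, whichever batches open later. So a union bound gives $\Pr[F\mid h]\le N_{t,a}$.

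The event $F\cap\{W_{t,a}>eN_{t,a}\}$ is determined by the view. Applying privacy to it, with $e^\varepsilon\le e$, gives $\mathbb E[(W_{t,a}-eN_{t,a})_+]\le\delta$. Finally, $W=\sum_{t,a}W_{t,a}$ and $N=\sum_{t,a}N_{t,a}$, so the lemma follows by summing. ∎

**The input distribution.** Fix $\theta\in(0,1/2]$ and a partition of $[n]$ into intervals, called *blocks*. Each block $G$ has a fair bit $X_G$. Each user $t$ has a fair bit $\xi_t$, and is *free* with probability $\theta$. All these variables are independent. A free user has $b_t=\xi_t$, and any other user has the bit of its block.

In the rest of the proof of Theorem 4.1, probabilities are over this input and the algorithm. The error exceeds $\alpha$ with probability at most $1/10$.

**Lemma B.3.** *There is an absolute constant $C_1$ such that $\Pr[W\le C_1\alpha^2/\theta]\ge7/8$.*

*Proof.* Let $o_t=\sum_{B\ni t}o_B$. This is determined before user $t$ acts, and $\sum_to_t=N$. We generate the choice of user $t$ in two steps. With probability $o_t$, it ignores its bit and draws $(B,y)$ in proportion to $\min_bp^b_{B,y}$. Otherwise it draws from the remaining part of its distribution.

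Let $Z$ be the set of free users who ignore their bits, and let $s=4K\alpha^2$. The run never reads $\xi_t$ for $t\in Z$. Given everything else, these bits are independent and fair, and $\hat S_n$ is fixed. Lemma B.1 with $a=1$ gives $0.99\Pr[|Z|\ge s]\le1/10$.

Given the past, user $t$ joins $Z$ with probability $\theta o_t$. Hence
$$\exp\Big((1-1/e)\,\theta\sum_{t\le\tau}o_t-|Z\cap[\tau]|\Big)$$
is a supermartingale in $\tau$ that starts at $1$. By Markov's inequality, $\Pr[\theta N\ge2s\text{ and }|Z|<s]\le e^{-s/4}$. Together these bounds give $\Pr[\theta N\ge2s]\le0.11$.

By Lemma B.2, $\Pr[W>eN+100]\le0.01$. So $W\le2es/\theta+100$ with probability at least $7/8$. ∎

### B.2 Most blocks must be sampled on time

For a block $G$ and a time $\tau\ge\max G$, let
$$R(G,\tau)=\sum_{t\in G}\ \sum_{B\ni t,\ \max B\le\tau}w_B .$$
Call $G$ *hidden at $\tau$* if three conditions hold: $R(G,\tau)\le1/2$, no message from $G$ is released by time $\tau$, and at most half of its users are free.

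**Lemma B.4.** *With probability at least $7/8$, for every time $\tau$ and length $\ell\le\alpha$, fewer than $9K\alpha^2/\ell^2$ blocks of length $\ell$ are hidden at $\tau$.*

*Proof.* Let $\mathcal F_\tau$ record the server's coins, the set of free users, and all messages released by time $\tau$ together with their batches and senders. It determines $\hat S_\tau$, the batches opened so far, and which blocks are hidden at each time up to $\tau$.

Given the input, the coins and the free set, the chain rule writes the probability of a record as a product over users $t\le\tau$. The factor of $t$ is $p^{b_t}_{B,y}$ if the record shows that $t$ sent $y$ to $B$. Otherwise it is
$$1-\sum_{B\ni t,\ \max B\le\tau}\ \sum_yp^{b_t}_{B,y}.$$
This holds for adaptive servers too, because the coins and the entries of earlier users determine the batches containing $t$.

Each factor depends on just one of the variables $X_G,\xi_t$. So these variables remain independent given $\mathcal F_\tau$. If $G$ is hidden, the likelihood of either value of $X_G$ lies between $1-R(G,\tau)\ge1/2$ and $1$. Its conditional mean therefore lies in $[1/3,2/3]$. Its coefficient in $S_\tau$ is at least $|G|/2$.

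The event that $\tau$ is the first time at which the conclusion fails is determined by $\mathcal F_\tau$. On this event Lemma B.1 applies with $a=\ell/2$, since $K(1+2\alpha/\ell)^2\le9K\alpha^2/\ell^2$. So the error at time $\tau$ exceeds $\alpha$ with conditional probability at least $0.99$. Summing over these disjoint events, the conclusion fails with probability at most $0.1/0.99<1/8$. ∎

We restate this in terms of weights alone. Let $\kappa\ge1$ be an integer, and set $\theta=1/(100\kappa)$. Suppose that the blocks covering a prefix of $n'>0$ users are divided into fixed *classes*. In each class:

- all blocks have the same length $\ell\le\alpha$;
- all blocks have the same fixed *deadline* $\tau_G$, with $\max G\le\tau_G\le n$;
- there are exactly $36K\kappa\alpha^2/\ell^2$ blocks.

Call such a block *neglected* if $R(G,\tau_G)\le\theta$.

**Lemma B.5.** *The probability that neglected blocks cover at least $n'/(2\kappa)$ users is at most $1/4$.*

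*Proof.* Fix a block $G$. We show that it is neglected but not hidden at $\tau_G$ with probability at most $3\theta$.

By Markov's inequality, more than half of its users are free with probability at most $2\theta$. For $t\in G$, let $\rho_t$ be the inner sum in $R(G,\tau_G)$. It is determined before $t$ acts, and it bounds the conditional probability that the message of $t$ is released by $\tau_G$. Let $J_t$ indicate that $\sum_{t'\in G,\,t'\le t}\rho_{t'}\le\theta$. If $G$ is neglected, then every $J_t$ equals $1$. So the probability that $G$ is neglected and has a message released by $\tau_G$ is at most $\mathbb E\sum_{t\in G}J_t\rho_t\le\theta$. This proves the bound $3\theta$.

By Markov's inequality, blocks that are neglected but not hidden cover at most $n'/(4\kappa)$ users, except with probability $12\kappa\theta=0.12$. Suppose that this holds, and that neglected blocks cover at least $n'/(2\kappa)$ users. Then blocks hidden at their deadlines cover at least a $1/(4\kappa)$ fraction of the prefix, and hence of some class. That class has at least $9K\alpha^2/\ell^2$ blocks hidden at one time. By Lemma B.4, this has probability at most $1/8$. Finally, $0.12+1/8<1/4$. ∎

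### B.3 Proof of Theorem 4.1

**Any number of shufflers.** Take $\kappa=1$ and blocks of length one. Cut the input into $m=\lfloor n/(36K\alpha^2)\rfloor$ windows of length $36K\alpha^2$, and a remainder. Each window is a class, and its last time is the deadline.

If the batches ending in a window have total weight at most $\theta$, then all its blocks are neglected. This fails for at most $W/\theta$ windows. If $m\ge2C_1\alpha^2/\theta^2$, Lemma B.3 shows that at least half of the windows are neglected with probability at least $7/8$. This contradicts Lemma B.5. Hence $m=O(\alpha^2)$ and $n=O(\alpha^4)$.

**At most $k$ shufflers.** Take $\kappa=k+1$ and $r=\alpha^{1/k}$. For $0\le j\le k$, let $\ell_j$ be the largest power of two not exceeding $\alpha/r^j$. Then $\alpha=\ell_0\ge\dots\ge\ell_k=1$, and $\ell_{j+1}/\ell_j\le2/r$.

We build the blocks and classes as follows.

- A *cell* consists of $\kappa$ consecutive segments of length $36K\kappa\alpha$, numbered $0,\dots,k$. Segment $j$ is cut into blocks of length $\ell_j$, called *$j$-blocks*.
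- For each $j$, consecutive cells are grouped into *$j$-windows* of $\alpha/\ell_j$ cells. These partitions are nested, and a $0$-window is a cell.
- The $j$-blocks of a $j$-window form a class, whose deadline is the end of that window. This class has $36K\kappa\alpha^2/\ell_j^2$ blocks, as required.

Let the prefix consist of all complete $k$-windows, and let $m$ be its number of cells. Each remaining user is a block of its own.

For $j<k$, call a $j$-window *heavy* if the batches with an endpoint in it have total weight greater than $\theta/\ell_{j+1}$. Each batch has at most two endpoints, so at most $2W\ell_{j+1}/\theta$ of the $j$-windows are heavy. Call a cell *light* if it lies in no heavy window. The number of other cells is at most
$$\sum_{j<k}\frac{2W\ell_{j+1}}\theta\cdot\frac\alpha{\ell_j}\le\frac{4kW\alpha}{\theta r}.\tag{5}$$

*Claim. Every light cell has an index $j$ for which all its $j$-blocks are neglected.*

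Let $I_0\subseteq\dots\subseteq I_k$ be the windows containing the cell $I_0$. If no batch ends in $I_0$, then its $0$-blocks have $R(G,\tau_G)=0$, and we are done.

Otherwise, let $t\in I_0$ be the last user of some batch. At most $k$ batches contain $t$, and one of them ends in $I_0$. So for some $j\in\{1,\dots,k\}$, none of them ends in $I_j\setminus I_{j-1}$.

Now let $B$ be any batch that meets $I_0$ and ends by the end of $I_j$. If $B$ contains $t$, then it ends in $I_j$, and hence in $I_{j-1}$. If not, then $B$ is an interval that meets $I_0$ without containing it, so it has an endpoint in $I_0$. In both cases $B$ has an endpoint in $I_{j-1}$. That window is not heavy, so all such batches have total weight at most $\theta/\ell_j$. Thus $R(G,\tau_G)\le\theta$ for every $j$-block $G$ of the cell. This proves the claim.

Suppose that $m\ge8kC_1\alpha^3/(\theta^2r)$. By Lemma B.3 and (5), at least half of the cells are light with probability at least $7/8$. By the claim, neglected blocks then cover at least a $1/(2\kappa)$ fraction of the prefix. This contradicts Lemma B.5.

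Hence $m=O(k^3\alpha^3/r)$. A cell has $36K\kappa^2\alpha$ users, and the remainder is shorter than $\alpha$ cells. Therefore
$$n\le36K\kappa^2\alpha\,(m+\alpha)=O\big(k^5\alpha^{4-1/k}\big),$$
which is the second bound. ∎

### B.4 Proof of Proposition 4.2

Let the input consist of independent fair bits. The view at time $\tau$ divides the first $\tau$ users into *groups*. The senders to each released batch form one group, and every other user is alone.

At some time there are at least $\sqrt n-1$ groups. Indeed, if a released batch has at least $\sqrt n$ senders, take the time just before its release. Otherwise take time $n$. Let $V$ be the view stopped at the first such time. It is a function of the full view, so it is private.

The likelihood of $V$ is a product with one factor per group. That factor is the probability, under the encoders determined by $V$, that the group produces its recorded routes and its released multiset, if any. Choose the first user of each group as its representative. Given $V$ and the bits of all non-representatives, the representatives' bits are therefore independent. In particular, the conditional mean of a representative $u$ equals
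$$M_u=\Pr[b_u=1\mid V,(b_t)_{t\ne u}].$$

Now fix any user $u$ and the other bits, and let $P_0,P_1$ be the two laws of $V$. For $F=\{v:P_1(v)>9P_0(v)\}$, privacy gives $P_1(F)\le(e/9)P_1(F)+\delta$. Hence $P_1(F)\le1.5\delta$, and $(P_0(F)+P_1(F))/2\le\delta$. The same holds with the two laws exchanged. So $M_u\notin[0.1,0.9]$ with probability at most $2\delta$.

By a union bound, all the means $M_u$ lie in $[0.1,0.9]$ with probability at least $1-2n\delta\ge1/2$. If $\sqrt n-1\ge4K\alpha^2$, Lemma B.1 shows that the error at the stopping time exceeds $\alpha$ with probability at least $0.99/2$. This contradicts accuracy, so $\alpha=\Omega(n^{1/4})$. ∎
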